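# How Many Covariates Can a Bridge Carry? A Sharp Limit for Causal Discovery from Repeated Shift Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the $W$-bridged SCMs of Hoffmann (2021). A linear Gaussian system with hidden variables is perturbed by unobserved shifts, each shift is reused for a few units, and the covariates and the response may be measured on different units. We ask how many covariates a given pattern of repetitions can support, without sparsity.

To every design, whether balanced or unbalanced and whether paired, unpaired or mixed, we attach two explicit numbers $n_X$ and $n_Y$. If the number $d$ of covariates stays a fixed fraction below $n_X$, each causal coefficient can be estimated at the parametric rate. Near the model without edges, the minimax risk is then asymptotically $1/\{n_Y(1-d/n_X)\}$. If $d$ stays a fixed fraction above $n_X$, every method loses a polynomial factor, even in testing whether one covariate is a parent. The *capacity* $n_X$ depends only on how the covariate measurements are grouped, so losing the pairing does not reduce it. We give a polynomial-time method that reaches capacity, and prove that DPOLS does not.

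## Contributions from others

The model, Problems A–C and DPOLS are from Hoffmann (2021), who credits Jonas Peters and Niklas Pfister with the underlying ideas. Estimating a polynomial approximation of an inverse covariance by U-statistics is an idea of Kong and Valiant (2018), related to Robins et al. (2008). Our weights are of the MINQUE type of Rao (1971). The allocation problem in Section 3.2 turns out to coincide with one studied for a scalar variance component by Hammersley (1949) and Anderson and Crump (1967), and the optimal group sizes go back to them.

## 1 Introduction

Two units that receive the same unknown intervention share that intervention but not their hidden variables. Hoffmann (2021) uses this bridge to remove confounding, and shows that DPOLS recovers the direct causes of a response as the number of experiments grows. Schur et al. (2026) obtain consistent, asymptotically normal estimators from unpaired data with few repetitions. These methods are relatives of split-sample instrumental variables (Angrist and Krueger, 1995) under many-instrument asymptotics (Bekker, 1994). All of these results keep $d$ fixed, and high-dimensional versions such as Gold et al. (2020) assume sparsity.

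Hoffmann's simulations, however, use dense graphs with 30 covariates and as few as 50 experiments. They also compare ways of dividing a fixed budget between experiments and repetitions. New experiments move the system in new directions, while repetitions separate the shifts from the hidden variables, and a large $d$ calls for more of both. How large may $d$ be before a given design stops working? Does the answer change when the pairing is lost?

In ordinary regression with unknown design covariance, least squares works until $d$ reaches the sample size. Chen et al. (2024) discuss the role of the unknown covariance, and Lu (2026) studies the minimax rate for a linear functional beyond that point. In our setting the unconfounded part of the covariates is never observed, and the data mix groups of different sizes, so no single sample size presents itself.

We identify the number that takes its place and prove matching upper and lower bounds, including the local constant. We know of no earlier sharp dimension limit for these designs. The main new argument is the lower bound. It uses a prior under which any design reveals only a linear projection of one Gaussian matrix, and hides the causal effect in high-degree polynomials of that matrix.

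## 2 Repeated shift experiments

### 2.1 $W$-bridged SCMs

A unit in experiment $k$ follows the acyclic linear SCM

$$H:=N_H,\qquad X:=A\begin{pmatrix}H\\X\\Y\end{pmatrix}+N_X+W^k,\qquad Y:=\beta^tX+\gamma^tH+N_Y ,$$

where $X\in\mathbb R^d$ and $H$ is hidden. The noise variables are centered Gaussian and drawn afresh for each unit. The unobserved shifts $W^k$ are i.i.d. centered Gaussian with an unknown diagonal covariance. The parents of $Y$ among $X$ are the support of $\beta$.

Solving the assignments writes a unit as $(X^0,Y^0)+(\mu^k,\beta^t\mu^k)$, where $(X^0,Y^0)$ is an unshifted unit and $\mu^k$ is linear in $W^k$. The law of the data is therefore determined by the triple $(C,\Gamma,\beta)$, where

$$C:=\operatorname{cov}(\mu^k),\qquad \Gamma:=\operatorname{cov}\begin{pmatrix}X^0\\Y^0\end{pmatrix}=\begin{pmatrix}\Omega&\sigma\\\sigma^t&\omega\end{pmatrix}.$$

The matrix $C$ is the covariance $\operatorname{cov}(X,\widetilde X)$ across the bridge.

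Every triple with $C\succ0$ and $\Gamma\succ0$ occurs. To see this, write $C=U\operatorname{cov}(W^k)U^t$ with $U$ unit lower triangular, and make $Y$ a sink. The vector $(U^{-1}X^0,Y^0-\beta^tX^0)$ has a positive definite covariance, which can be produced by small independent noise terms and $d+1$ hidden variables.

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms.

**Definition 1.** Fix $\lambda>0$ and $M>\max(\lambda,1/\lambda)$. The class $\mathcal M$ consists of the triples with

$$C\succeq\lambda\Omega,\qquad M^{-1}I\preceq C\preceq MI,\qquad|\beta|\le M,\qquad\omega\le M.$$

The *null triple* is $(\lambda I,I,0)$. The class $\mathcal M_\varepsilon$ consists of the triples in $\mathcal M$ within $\varepsilon$ of it, meaning that $\|C-\lambda I\|$, $\|\Gamma-I\|$ and $|\beta|$ are at most $\varepsilon$.

Thus $\lambda$ is a lower bound on the shift-to-noise ratio. The null triple is the graph without edges, with standard noise and shifts of variance $\lambda$.

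### 2.2 Designs

A *design* is a list of experiments, each of one of two kinds.

- In an *unpaired* experiment, $X$ is measured on $m_k\ge1$ units and $Y$ on $m_k'\ge0$ other units.
- In a *paired* experiment, both are measured on the same $m_k=m_k'$ units.

An experiment may also be a *control*, known to have no shift. Let $N:=\sum_km_k$. Hoffmann's Problem A uses unpaired experiments, and Problems B and C use paired ones.

Within each experiment, rotate the measurements into their scaled mean and orthonormal contrasts. This gives $N$ independent centered Gaussian *rows* $(x_r,y_r)$ with

$$\operatorname{cov}(x_r)=a_r^2C+\Omega,\quad \operatorname{cov}(x_r,y_r)=a_rb_rC\beta+\iota_r\sigma,\quad \operatorname{var}(y_r)=b_r^2\beta^tC\beta+\omega. \tag{1}$$

Here $(a_r,b_r)=(\sqrt{m_k},\sqrt{m_k'})$ for the mean of a shifted experiment, and $a_r=b_r=0$ otherwise. The indicator $\iota_r$ is $1$ for rows of paired experiments.

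When $b_r=\iota_r=0$, the variable $y_r$ is independent $\mathcal N(0,\omega)$ noise, and the data may contain too few or too many such variables. This is harmless, because our estimator ignores them and our lower bound keeps $\omega$ fixed.

**Definition 2.** With $v_r:=1+\lambda a_r^2$, let

$$n_X:=\min_{s}\sum_r\frac{(\lambda a_r^2-s)^2}{v_r^2},\qquad n_Y:=\min_{s'}\sum_r\frac{(\lambda a_rb_r-s'\iota_r)^2}{v_r}.$$

We call $n_X$ the *capacity* of the design. From now on $s$ and $s'$ denote the minimizers, with $s'=0$ if no experiment is paired.

### 2.3 The problem we solve

Let $N\to\infty$ with $m_k$ and $m_k'$ bounded. Assume that the proportion of rows of each type $(a_r,b_r,\iota_r)$ converges, and that $d/N$, $n_X/N$ and $n_Y/N$ have finite positive limits. The numbers $s$ and $s'$ are weighted averages, so they stay bounded. Put

$$q:=\lim d/n_X,\qquad \mathcal R(\mathcal A):=\inf_{\hat\beta_1}\sup_{\mathcal A}E(\hat\beta_1-\beta_1)^2 .$$

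Our problem is to determine when this risk is of order $1/N$. The choice of the first covariate is arbitrary, and we denote the first unit vector by $u$.

## 3 The capacity of a design

### 3.1 Main result

**Theorem 3.**

*(a) If $q<1$, then $\mathcal R(\mathcal M)\asymp1/N$, and a polynomial-time estimator attains this rate. Moreover,*

$$\lim_{\varepsilon\downarrow0}\liminf_{N}\,n_Y\mathcal R(\mathcal M_\varepsilon)=\lim_{\varepsilon\downarrow0}\limsup_{N}\,n_Y\mathcal R(\mathcal M_\varepsilon)=\frac1{1-q}.$$

*(b) If $q=1$, then $N\mathcal R(\mathcal M_\varepsilon)\to\infty$ for every $\varepsilon>0$.*

*(c) If $q>1$, then for every $\varepsilon>0$ there is an $a>0$ such that, for large $N$,*

$$N^{-1+a}\le\mathcal R(\mathcal M_\varepsilon)\le\mathcal R(\mathcal M)\le N^{-a}.$$

*Furthermore, for any test of $\beta=0$ against $|\beta_1|\ge N^{-1/2+a}$ in $\mathcal M_\varepsilon$, the two worst-case error probabilities sum to at least $1-o(1)$.*

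We prove the upper bounds in Section 3.4 and the lower bounds in Section 4.

**Example 4.** Take $K$ shifted experiments with $m_k=m_k'=m\ge2$, all unpaired ($\iota=0$) or all paired ($\iota=1$). Then

$$n_X=\frac{Km^2\lambda^2}{(1+m\lambda)^2+1/(m-1)},\qquad n_Y=\frac{Km^2\lambda^2}{1+m\lambda+\iota/(m-1)}.$$

In both cases the threshold lies at

$$\frac Kd=1+\frac2{m\lambda}+\frac1{m(m-1)\lambda^2}.$$

Below capacity, the local risk with paired data is *larger* than with unpaired data, by the factor $1+1/\{(m-1)(1+m\lambda)\}$. The unpaired design uses twice as many units but the same number of measurements. This quantifies Hoffmann's suggestion that losing the pairing can be an advantage.

### 3.2 How should the measurements be allocated?

For $d=1$ and $C=\lambda\Omega$, the number $2/n_X$ is the Cramér–Rao bound for $\log C$ from the covariate measurements. Theorem 3 thus reduces our high-dimensional design question to a classical scalar one.

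**Proposition 5.** *Every design satisfies $n_X\le N/(1+4/\lambda)$. Equality holds exactly when there are no controls and $m_k=1+1/\lambda$ for all $k$.*

*Proof.* Put $z_k:=1/(1+m_k\lambda)$ for a shifted experiment and $z_k:=0$ for a control. For any $s$, experiment $k$ contributes $m_kg(s,z_k)$ to the sum defining $n_X$, where

$$g(s,z):=s^2+\lambda(1-s^2)z-\lambda(1+s)^2z^2 .$$

For a shifted experiment, this follows from $m_k\lambda z_k=1-z_k$.

Let $s_0:=\lambda/(\lambda+4)$. The function $g(s_0,\cdot)$ has maximum $s_0$, attained only at $z_0:=1/(\lambda+2)$. This gives the bound and the necessity of the condition. It is sufficient because $g(\cdot,z_0)$ is convex with derivative zero at $s_0$. ∎

Consequently, no design attains the parametric rate on $\mathcal M$ when $\lim N/d\le1+4/\lambda$.

**Example 6.** For $\lambda=0.1$, experiments of size two have their threshold at $N=122d$, and experiments of size eleven at $N=41d$. For $\lambda=49$, the best common size is two, with threshold $N\approx2.04d$. Measuring $X$ twice in one experiment out of fifty, and once in the others, lowers this to $N\approx1.08d$. With strong shifts, capacity is gained by leaving most experiments unrepeated.

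### 3.3 DPOLS

Consider Hoffmann's truly separate data with one observation per experiment in each data set, and $\hat\beta^{\rm DPOLS}=(\mathbf X^t\widetilde{\mathbf X})^{-1}\mathbf X^t\widetilde{\mathbf Y}$. This is Example 4 with $m=2$. With $\rho:=\lambda/(1+\lambda)$, the capacity is $2K\rho^2/(1+\rho^2)$. DPOLS fails at the strictly smaller value $K\rho^2$.

**Proposition 7.** *At the null triple, if $d/K\to\alpha\in[\rho^2,1)$, then $\sqrt K\,|\hat\beta_1^{\rm DPOLS}|\to\infty$ in probability.*

*Proof.* Scale the covariates to unit variance, and multiply the estimating equation by $(\mathbf X^t\mathbf X)^{-1/2}$. This gives

$$\hat\beta^{\rm DPOLS}=F^{-1}g,\qquad F:=\rho(\mathbf X^t\mathbf X)^{1/2}+\sqrt{1-\rho^2}\,G,$$

where $\mathbf X$, $G\in\mathbb R^{d\times d}$ and $g\in\mathbb R^d$ are independent and standard Gaussian.

Let $\pi$ be the limiting spectral law of $\rho^2\mathbf X^t\mathbf X/d$. It is a scaled Marchenko–Pastur law, with $\int t^{-1}d\pi=\alpha/\{\rho^2(1-\alpha)\}$. By the square case of Dozier and Silverstein (2007, Theorem 1.1), for $x>0$ the quantity $d^{-1}\operatorname{tr}(FF^t/d+xI)^{-1}$ converges to a deterministic limit $\ell(x)$ satisfying

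$$\ell=\int\frac{d\pi(t)}{t/b+bx},\qquad b:=1+(1-\rho^2)\ell .$$

If $\ell(0+)$ were finite, it would solve $\ell=\{1+(1-\rho^2)\ell\}\alpha/\{\rho^2(1-\alpha)\}$. This is impossible for $\alpha\ge\rho^2$.

For every $x>0$ we have $|\hat\beta^{\rm DPOLS}|^2\ge d^{-1}g^t(FF^t/d+xI)^{-1}g$, and the right side tends to $\ell(x)$ in probability. Hence the norm diverges. The direction of $\hat\beta^{\rm DPOLS}$ is uniform by rotation invariance, which gives the claim. ∎

### 3.4 A novel method: MPOLS (Multiply-Permuted OLS)

The method has two integer parameters, $L$ and $J\ge2L$, both of order $\log N$. Discard $O(J)$ rows so that the rest can be split into $J$ blocks with identical compositions. This changes neither $q$ nor the limit of $n_Y/N$, so we keep the same notation. Define

$$w_r:=\frac{\lambda(\lambda a_r^2-s)}{n_Xv_r^2},\qquad w_r':=\frac{\lambda(\lambda a_rb_r-s'\iota_r)}{n_Yv_r}.$$

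The normal equations for $s$ and $s'$ give

$$\sum w_r=\sum w_r'\iota_r=0,\qquad\sum w_ra_r^2=\sum w_r'a_rb_r=1,$$

and Definition 2 gives

$$\sum w_r^2v_r^2=\lambda^2/n_X,\qquad\sum (w_r')^2v_r=\lambda^2/n_Y. \tag{2}$$

By (1), the i.i.d. block statistics

$$T_j:=J\sum_{r\in\text{block }j}w_rx_rx_r^t,\qquad t_j:=J\sum_{r\in\text{block }j}w_r'x_ry_r$$

have means $C$ and $C\beta$.

**Definition 8.** Let $h:=1/M$. Given distinct blocks $j_1,\dots,j_L$, start from $\beta^{(0)}=0$ and iterate

$$\beta^{(l)}:=\beta^{(l-1)}+h\,(t_{j_l}-T_{j_l}\beta^{(l-1)}).$$

The *MPOLS* estimator $\hat\beta$ is the average of $\beta^{(L)}$ over all such sequences.

The update is affine. Hence the average over the orderings of a set $S$ of blocks can be computed from the averages for the sets $S\setminus\{j\}$. There are at most $2^J=N^{O(1)}$ sets, so MPOLS takes polynomial time.

*Proof of the upper bounds in Theorem 3.* **Step 1: expansion.** Put $B:=I-hC$, $\Delta_j:=T_j-C$ and $\xi_j:=t_j-T_j\beta$. Then $0\preceq B\preceq(1-M^{-2})I$. The vectors $e_l:=\beta^{(l)}-\beta+B^l\beta$ satisfy $e_0=0$ and

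$$e_l=(B-h\Delta_{j_l})e_{l-1}+h(\xi_{j_l}+\Delta_{j_l}B^{l-1}\beta).$$

Fix $0<\delta<M^{-2}$. For $|z|\le1+\delta$, define

$$R(z):=h(I-zB)^{-1},\qquad\xi_j(z):=\xi_j+(1-z)\Delta_j(I-zB)^{-1}\beta.$$

Let $F_k(z)$ be the average, over distinct $j_1,\dots,j_{k+1}$, of

$$u^tR(z)\Delta_{j_1}R(z)\cdots\Delta_{j_k}R(z)\,\xi_{j_{k+1}}(z).$$

Expand $u^te_L$ and average over sequences. The terms with $k+1$ random factors sum to the coefficient of $z^{L-k-1}$ in $(-1)^kF_k(z)/(1-z)$. The residue theorem therefore gives

$$\hat\beta_1-\beta_1=-u^tB^L\beta+\sum_{k<L}(-1)^k\left[F_k(1)+\frac1{2\pi i}\oint_{|z|=1+\delta}\frac{F_k(z)\,dz}{(1-z)z^{L-k}}\right]. \tag{3}$$

**Step 2: second moments.** On this disc,

$$\|C^{1/2}R(z)C^{1/2}\|\le\vartheta:=(1-\delta M^2)^{-1},$$

and the matrix equals $I$ at $z=1$.

For $x\sim\mathcal N(0,V)$ we have $E(xx^t-V)^2=(\operatorname{tr}V)V+V^2$ and $\operatorname{var}(x^tQx)\le2\|V\|^2\|Q\|_F^2$. On $\mathcal M$, the covariance of $C^{-1/2}x_r$ has norm at most $v_r/\lambda$. By (2), the matrices $C^{-1/2}\Delta_jC^{-1/2}$ therefore satisfy the assumptions of Lemma 11 (Appendix A) with

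$$\alpha=J(d+1)/n_X,\qquad\nu=2J/n_X.$$

The real and imaginary parts of $\xi_j(z)$ have covariances of norm $O(J/N)$. Indeed, their components along any unit vector are sums of $N/J$ independent terms of variance $O(J^2/N^2)$.

Starting from the vector $C^{-1/2}u$, apply the lemma $k$ times with $C^{-1/2}\Delta_jC^{-1/2}$. Then apply it once with each of the real and imaginary parts of $\xi_j(z)^tC^{-1/2}$. Uniformly on $\mathcal M$, this yields

$$E|F_k(z)|^2=O\big(N^{-1}(k+1)(\vartheta^2q_N)^k\big),\qquad q_N:=\frac J{J-L}\cdot\frac{d+2L}{n_X}. \tag{4}$$

**Step 3: rates.** If $q<1$, take $L=p\lceil\log N\rceil$ and $J=pL$ for an integer $p\ge M^2$. Choose $p$ large and $\delta$ small, so that $(1+\delta)^2\vartheta^2qp/(p-1)<1$. By (4), the first term and the integrals in (3) contribute $o(N^{-1/2})$ in $L^2$, and the terms $F_k(1)$ contribute $O(N^{-1/2})$.

If $q>1$, take $L=\lfloor a'\log N\rfloor$ and $J=2L$. Then (3) and (4) bound the risk by $O((1-M^{-2})^{2L}+c^L/N)$, with $c$ independent of $a'$. A small $a'$ gives the upper bound in (c).

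**Step 4: the constant.** Let $q<1$. On $\mathcal M_\varepsilon$, write $y_r=\theta_r^tx_r+\eta_r$ with $\eta_r$ independent of $x_r$. Then $|\theta_r|=O(\varepsilon)$ and $\operatorname{var}\eta_r\le1+O(\varepsilon)$. Split $\xi_j=\xi_j^0+\xi_j^1$, where

$$\xi_j^0:=J\sum_{r\in\text{block }j}w_r'x_r\eta_r .$$

The part $\xi_j^1$ is centered with covariance of norm $O(\varepsilon^2J/N)$. It therefore contributes $O(\varepsilon N^{-1/2})$ to $\sum_k(-1)^kF_k(1)$ in $L^2$.

The vectors $\xi_j^0$ are independent and centered given all the $x_r$. For them, the cross terms in the last application of Lemma 11 vanish, which removes the factor $k+1$. By (2),

$$|C^{-1/2}u|^2\,\|\operatorname{cov}(C^{-1/2}\xi_j^0)\|\le(1+O(\varepsilon))J/n_Y .$$

Terms with different $k$ are orthogonal. Thus

$$\limsup_N\,n_Y\mathcal R(\mathcal M_\varepsilon)\le(1+O(\varepsilon))\frac p{p-1}\sum_{k\ge0}\Big(\frac{qp}{p-1}\Big)^k .$$

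Let $\varepsilon\downarrow0$ and then $p\to\infty$. ∎

## 4 Why can no method do better?

Term $k$ of the expansion above costs about $q^k/n_Y$ in variance. We now show that every estimator must pay for the first $L\asymp\log N$ of these terms.

We use two standard facts.

- The singular values of a standard Gaussian $n\times d$ matrix, $n\ge d$, lie within $\sqrt d+x$ of $\sqrt n$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001).
- An $\ell$-Lipschitz function $F$ of a standard Gaussian vector satisfies $\operatorname{var}F\le\ell^2$ and $Ee^{F-EF}\le e^{\ell^2/2}$ (Boucheron et al., 2013).

Fix a small $\varepsilon>0$, and let

$$n:=\lceil16\varepsilon^{-2}\max(d,N)\rceil,\qquad L:=\lfloor a\log N\rfloor.$$

Constants in $O(\varepsilon)$ depend only on $\lambda$ and the sequence of designs. We write $\widetilde O(x)$ for a quantity bounded by $c_\varepsilon^Lx$ for large $N$, where $c_\varepsilon$ does not depend on $a$. Only finitely many such constants occur. We can therefore choose $a>0$ so small that every $\widetilde O(N^{-1/2})$ below tends to zero.

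### 4.1 A direction that the data hardly see

Let $Z_1,Z_2$ be independent standard Gaussian $n\times d$ matrices, stacked into $Z\in\mathbb R^{2n\times d}$, and put $S:=Z_1^tZ_1/n$. Let $\delta(Z)$ be the largest distance from $1$ of a singular value of $Z_1/\sqrt n$ or $Z_2/\sqrt n$. The cutoff

$$\kappa:=\min\{1,(2-2\delta(Z)/\varepsilon)_+\}$$

is $O(N^{-1/2})$-Lipschitz. Outside an event of probability $O(e^{-N/2})$, it equals $1$ and has gradient zero.

Let $G_1,G_2$ be $N\times n$ matrices with independent $\mathcal N(0,1/n)$ entries, independent of $Z$, and with rows $g_{r1},g_{r2}$. Let $G$ and $G'$ be the $N\times2n$ matrices whose rows are, respectively,

$$v_r^{-1/2}(\sqrt\lambda\,a_rg_{r1},\ g_{r2})\qquad\text{and}\qquad(\sqrt\lambda\,b_rg_{r1},\ \iota_rg_{r2}).$$

Call $(G_1,G_2)$ *good* if $\|G_iG_i^t-I\|\le2\varepsilon$ for $i=1,2$. This fails with probability $O(e^{-N/2})$.

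**Lemma 9.** *There are a constant $\tau=1-O(\varepsilon)$ and a function $\zeta=(\zeta_1,\zeta_2)\in\mathbb R^{2n}$ of $Z$, vanishing where $\kappa=0$, with the following properties. Put*

$$\Psi:=\sqrt{n_Y}\,u^tS^{-1}Z_1^t\zeta_1/n,\qquad\Lambda:=\sum_{k=0}^L(\tau^3d/n_X)^k .$$

*(i) Both $\zeta$ and $\Psi$ are bounded by $\widetilde O(1)$ and are $\widetilde O(N^{-1/2})$-Lipschitz.*

*(ii) $E\Psi\ge\Lambda-o(1)$.*

*(iii) Uniformly over fixed good $(G_1,G_2)$, we have $E\,|E(G'\zeta\mid GZ)|^2\le\Lambda/\tau+o(1)$.*

The proof is in Appendix B. Part (ii) will measure how far $\zeta$ moves $\beta_1$, and part (iii) how visible that move is.

### 4.2 The lower bound

**Proposition 10.** *For a ball $\mathcal B$ of triples of radius $O(\varepsilon)$ around the null triple,*

$$n_Y\mathcal R(\mathcal B)\ge(\tau-o(1))\Lambda .$$

*If $\tau^3q>1$, then any test of $\beta=0$ against $\beta_1\ge\Lambda^{1/4}/(2\sqrt{n_Y})$ in $\mathcal B$ has worst-case error probabilities summing to at least $1-o(1)$.*

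*Proof.* For $|t|\le\log N$, draw $Z$ and set

$$C=\lambda S,\quad\Omega=Z_2^tZ_2/n,\quad\beta=tS^{-1}Z_1^t\zeta_1/n,\quad\sigma=tZ_2^t\zeta_2/n,\quad\omega=1.$$

If $\kappa=0$, use the null triple instead. Since $|\beta|$ and $|\sigma|$ are $\widetilde O(N^{-1/2})$, these triples lie in such a ball. Moreover, $\sqrt{n_Y}\,\beta_1=t\Psi$.

We replace the law of the data given $t$ twice, each time at a cost of $\widetilde O(N^{-1/2})$ in total variation.

**First replacement.** Generate the rows $(x_r/\sqrt{v_r},y_r)$ as the rows of

$$(GZ,\ tG'\zeta+\eta),\qquad\eta\sim\mathcal N(0,I_N).$$

Given $Z$ with $\kappa>0$, these rows are independent and Gaussian, and they satisfy the first two equations in (1) exactly. Only $\operatorname{var}(y_r\mid x_r)$ differs between the two laws, and it is $1+\widetilde O(1/N)$ under both. The Kullback–Leibler divergence is thus $N\cdot\widetilde O(N^{-2})$, and Pinsker's inequality gives the stated cost. We may now also reveal $(G_1,G_2)$, which can only help the statistician.

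**Second replacement.** Condition on a good $(G_1,G_2)$ and on $GZ$. Let $P$ be the orthogonal projection onto the row space of $G$. The remaining randomness $(I-P)Z$ is standard Gaussian on a subspace.

Put $\mu:=G'\zeta$. Let $\bar\mu$ be its conditional mean and $\mu'$ a conditionally independent copy. The $\chi^2$-divergence of the conditional law of $t\mu+\eta$ from $\mathcal N(t\bar\mu,I)$ is

$$E\exp\big(t^2\langle\mu-\bar\mu,\mu'-\bar\mu\rangle\big)-1.$$

For fixed $\mu'$, the exponent is centered and $\widetilde O(N^{-1/2})$-Lipschitz, by Lemma 9(i) and $\|G'\|=O(1)$. The divergence is therefore $\widetilde O(1/N)$. So we may replace the response by $t\bar\mu+\eta$, with $\bar\mu:=0$ when $(G_1,G_2)$ is not good.

**The resulting experiment.** The law of $(G_1,G_2,GZ)$ does not depend on $t$, so the Fisher information for $t$ is $E|\bar\mu|^2\le\Lambda/\tau+o(1)$. Give $t$ a prior density proportional to $\cos^2(\pi t/(2\log N))$, which has Fisher information $\pi^2/\log^2N$.

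The van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk below by the reciprocal of the sum of these two informations. Returning to the original data, every estimator with $|\hat t|\le\log N$ satisfies

$$E(\hat t-t)^2\ge(\Lambda/\tau+o(1))^{-1}-\widetilde O(N^{-1/2}).$$

Given $\hat\beta_1$, let $\hat t$ be $\sqrt{n_Y}\hat\beta_1/E\Psi$, truncated to $[-\log N,\log N]$. Then

$$E\Psi\cdot\|\hat t-t\|_{L^2}\le\sqrt{n_Y}\,\|\hat\beta_1-\beta_1\|_{L^2}+(\log N)\sqrt{\operatorname{var}\Psi}.$$

The last term is $\widetilde O(N^{-1/2})$. Since $1\le\Lambda=\widetilde O(1)$, Lemma 9(ii) gives the first claim.

For the second claim, compare $t=0$, where $\beta=0$, with $t=\Lambda^{-3/4}$. In the latter case, $\beta_1\ge\Lambda^{1/4}/(2\sqrt{n_Y})$ with probability tending to one. In the resulting experiment, the Kullback–Leibler divergence between the two is $t^2E|\bar\mu|^2/2=O(\Lambda^{-1/2})$, which tends to zero. ∎

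*Proof of the lower bounds in Theorem 3.* For $\lambda'$ slightly larger than $\lambda$, the class $\mathcal M_\varepsilon$ contains all sufficiently small balls around $(\lambda'I,I,0)$. Apply Proposition 10 there. The limits of $n_X/N$ and $n_Y/N$ are continuous in $\lambda$. Shrinking the ball and then letting $\lambda'\downarrow\lambda$ gives

$$\liminf_N\,n_Y\mathcal R(\mathcal M_\varepsilon)\ge\sum_{k\ge0}q^k,$$

which completes (a) and (b). If $q>1$, fix $\lambda'$ and the radius so that the ratio of the geometric sum $\Lambda$ has a limit above one. Then $\Lambda$ grows like a power of $N$, which gives (c). ∎

## 5 Discussion

The two kinds of measurement play separate roles. The grouping of the covariate measurements determines how many covariates a design supports. Provided $n_Y\asymp N$, the response measurements and their pairing affect the local risk only through the factor $1/n_Y$, and cannot move the threshold.

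Our results have the following limits. The threshold holds for the whole class $\mathcal M$, but the exact constant is proved only near the null triple, and we do not determine the exponent beyond capacity. The lower bound uses unknown shift variances that are arbitrarily close to one another. It does not cover the smaller model in which they are known to be equal, as in Hoffmann's alltargets setting, although the upper bounds do. Finally, MPOLS uses the bounds $\lambda$ and $M$, and its running time may be a polynomial of high degree. A practical method that reaches the capacity of an unbalanced design remains to be found.

## Appendix A Products over distinct blocks

Consider $J$ independent blocks. For each set $S$ of $k$ blocks, let $f_S$ be a square-integrable complex vector depending only on those blocks. Call the family *degenerate* if integrating out any one block in $S$ makes $f_S$ zero. Such vectors are orthogonal for different sets, including sets of different sizes.

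**Lemma 11.** *Let $A_j$ be centered real matrices depending only on block $j$. Suppose that $\|EA_j^tA_j\|\le\alpha$, and that $E(\operatorname{tr}Q^tA_j)^2\le\nu\|Q\|_F^2$ for all real $Q$. If $(f_S)_{|S|=k}$ is degenerate, then so is*

$$g_T:=\frac1{J-k}\sum_{j\in T}A_jf_{T\setminus\{j\}},\qquad|T|=k+1,$$

*and*

$$\sum_TE|g_T|^2\le\frac{\alpha+k\nu}{J-k}\sum_SE|f_S|^2 .$$

*Proof.* Degeneracy is immediate. By independence, $E|A_jf_{T\setminus\{j\}}|^2\le\alpha E|f_{T\setminus\{j\}}|^2$.

For a cross term with $i\ne j$, condition on all other blocks. Then $\phi:=f_{T\setminus\{i\}}$ depends only on block $j$, and $\psi:=f_{T\setminus\{j\}}$ only on block $i$. Hence

$$E\langle A_i\phi,A_j\psi\rangle=\sum_{p,l,l'}E[(A_i)_{pl}\bar\psi_{l'}]\;E[(A_j)_{pl'}\phi_l].$$

By duality, $\|E[A_j\phi_l]\|_F^2\le\nu E|\phi_l|^2$, and likewise for $\psi$. Cauchy–Schwarz bounds the cross term by $\nu(E|\phi|^2+E|\psi|^2)/2$. Thus

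$$(J-k)^2E|g_T|^2\le(\alpha+k\nu)\sum_{j\in T}E|f_{T\setminus\{j\}}|^2.$$

Sum over $T$, noting that each $S$ lies in $J-k$ sets $T$. ∎

## Appendix B Proof of Lemma 9

**Wick products.** For a polynomial $F$, its Wick version is ${:}F{:}(Z):=E'F(Z+iZ')$, where $E'$ integrates over an independent copy $Z'$ of $Z$. Write $\partial_{pj}:=\partial/\partial Z_{pj}$, and let $\partial^*_{pj}:=Z_{pj}-\partial_{pj}$ be its adjoint under the Gaussian law. We use the following standard properties (Janson, 1997).

- ${:}Z_{pj}F{:}=\partial_{pj}^*\,{:}F{:}$.
- Wick versions of homogeneous polynomials of different degrees are orthogonal.
- If $f$ is the Wick version of a homogeneous polynomial of degree $l$, then $E|\nabla f|^2=lEf^2$.

Let $f\in\mathbb R^d$ have entries of this last kind, and put $(\mathsf Af)_p:=\sum_j\partial^*_{pj}f_j$. Since $\partial_{pj}\partial^*_{p'j'}-\partial^*_{p'j'}\partial_{pj}=\delta_{pp'}\delta_{jj'}$, every fixed matrix $Q$ satisfies

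$$E|Q\mathsf Af|^2=\|Q\|_F^2E|f|^2+\sum_{j,j'}E\langle Q\partial_{\cdot j}f_{j'},Q\partial_{\cdot j'}f_j\rangle\le(\|Q\|_F^2+l\|Q\|^2)E|f|^2. \tag{5}$$

The same argument for $Z^t$ shows that $(\mathsf A'g)_j:=\sum_p\partial^*_{pj}g_p$ satisfies

$$E|\mathsf A'g|^2\le(d+l)E|g|^2. \tag{6}$$

**Construction.** Let $D:=\operatorname{diag}(I_n,-sI_n)/n$ and $D':=\operatorname{diag}(I_n,-s'I_n)/n$. Put

$$\phi_k:={:}(Z^tDZ)^ku{:}\,,\qquad\psi_k:={:}Z(Z^tDZ)^ku{:}\,,$$

so that $\psi_k=\mathsf A\phi_k$ and $\phi_{k+1}=\mathsf A'D\psi_k$. With $\tau:=e^{-c\varepsilon}$ for a sufficiently large constant $c$, define

$$\zeta:=\kappa\,\frac n{\sqrt{n_Y}}\sum_{k=0}^Lc_kD'\psi_k,\qquad c_k:=(-\tau^2n/n_X)^k.$$

**Proof of (i).** On the support of $\kappa$, we have $\|Z\|=O(\sqrt n)$ and $\|S^{-1}\|=O(1)$. Also $\|D\|=O(1/n)$, and $E'\|Z'\|^l\le(c'\sqrt n)^l$ for $l\le n$ and a constant $c'$.

The defining expectation therefore gives $|\psi_k|=\widetilde O(\sqrt N)$ there. A derivative of $\psi_k$ in a direction of unit Frobenius norm is a sum of $2k+1$ terms, each at most $\|D\|^kE'\|Z+iZ'\|^{2k}=\widetilde O(1)$. On the same set, $\kappa$ and $\sqrt{n_Y}S^{-1}Z_1^t/n$ are bounded, with derivatives $O(N^{-1/2})$. The product rule gives (i).

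**Proof of (ii).** Let $\psi_{k,1}$ denote the first $n$ entries of $\psi_k$, and put

$$f_k:=E[\kappa\,u^tS^{-1}Z_1^t\psi_{k,1}]/n,\qquad h_k:=E[\kappa\,u^tS^{-1}\phi_k].$$

Then $E\Psi=\sum_kc_kf_k$ and $f_0=E\kappa$.

Let $z_p^t$ be row $p$ of $Z_1$, and $e_j$ the $j$-th unit vector. From $\partial_{pj}S=(e_jz_p^t+z_pe_j^t)/n$ we obtain

$$\sum_{p\le n}\partial_{pj}(z_p^tS^{-1}u)=(n-d-1)(S^{-1}u)_j,$$

$$\sum_j\partial_{pj}(S^{-1}u)_j=-\frac1n\,z_p^t\big\{(\operatorname{tr}S^{-1})S^{-1}+S^{-2}\big\}u .$$

Integrate by parts once in $f_k$ and once in $h_{k+1}$. Terms containing a derivative of $\kappa$ are exponentially small, and the term with $S^{-2}$ is $\widetilde O(1/N)$. The function $\kappa\operatorname{tr}S^{-1}/n$ is $O(N^{-1/2})$-Lipschitz, so it can be replaced by its mean at a cost of $\widetilde O(N^{-1/2})$. Hence

$$f_k=\Big(1-\frac{d+1}n\Big)h_k+\widetilde O(N^{-1/2}),\qquad h_{k+1}=-\frac{E[\kappa\operatorname{tr}S^{-1}]}n\,f_k+\widetilde O(N^{-1/2}).$$

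Iterating gives $f_k=(-\theta)^k+\widetilde O(N^{-1/2})$, where $\theta=(1+O(\varepsilon))d/n\ge\tau d/n$. Since $c_k(-\theta)^k\ge(\tau^3d/n_X)^k$, this proves (ii).

**Proof of (iii).** For good $(G_1,G_2)$, we have, with errors in operator norm,

$$GG^t=I+O(\varepsilon),\qquad nGDG^t=\operatorname{diag}\Big(\frac{\lambda a_r^2-s}{v_r}\Big)+O(\varepsilon),$$

$$nG'D'G^t=\operatorname{diag}\Big(\frac{\lambda a_rb_r-s'\iota_r}{\sqrt{v_r}}\Big)+O(\varepsilon).$$

The two diagonal matrices have squared Frobenius norms $n_X$ and $n_Y$, both of order $N$. With $P=G^t(GG^t)^{-1}G$, it follows that

$$\|PDP\|_F^2\le(1+O(\varepsilon))\frac{n_X}{n^2},\qquad\|G'D'P\|_F^2\le(1+O(\varepsilon))\frac{n_Y}{n^2}. \tag{7}$$

The matrix $(I-P)(Z+iZ')$ is independent of $P(Z+iZ')$, and its law is invariant under multiplication by complex numbers of modulus one. All its nonconstant monomials therefore have mean zero. Consequently,

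$$E(\psi_k\mid GZ)=P\,{:}Z(Z^tPDPZ)^ku{:}\,.$$

Apply (5) with $Q=PDP$ and then (6), $k$ times in alternation. Finish with (5) for $Q=G'D'P$. Both matrices have operator norm $O(1/n)$, and $L=o(N)$, so (7) gives

$$E\,|G'D'E(\psi_k\mid GZ)|^2\le\frac{n_Y}{\tau n^2}\Big(\frac{d\,n_X}{\tau n^2}\Big)^k.$$

These vectors are orthogonal for different $k$. Multiplying by $n^2c_k^2/n_Y$ and summing gives $\Lambda/\tau$.

It remains to restore the factor $\kappa$. Without it, $\zeta$ has fourth moment $\widetilde O(1)$, by the moment bounds used for (i). Since $\kappa=1$ outside an event of exponentially small probability, Cauchy–Schwarz shows that the cutoff changes the bound by $o(1)$. ∎

## References

Anderson, R. L. and Crump, P. P. (1967). Comparisons of designs and estimation procedures for estimating parameters in a two-stage nested process. *Technometrics*, 9:499–516.

Angrist, J. D. and Krueger, A. B. (1995). Split-sample instrumental variables estimates of the return to schooling. *Journal of Business & Economic Statistics*, 13:225–235.

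Bekker, P. A. (1994). Alternative approximations to the distributions of instrumental variable estimators. *Econometrica*, 62:657–681.

Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities.* Oxford University Press.

Chen, X., Liu, L., and Mukherjee, R. (2024). Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics. *arXiv:2408.06103.*

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1. North-Holland.

Dozier, R. B. and Silverstein, J. W. (2007). On the empirical distribution of eigenvalues of large dimensional information-plus-noise-type matrices. *Journal of Multivariate Analysis*, 98:678–694.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1:59–79.

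Gold, D., Lederer, J., and Tao, J. (2020). Inference for high-dimensional instrumental variables regression. *Journal of Econometrics*, 217:79–111.

Hammersley, J. M. (1949). The unbiased estimate and standard error of the interclass variance. *Metron*, 15:189–205.

Hoffmann, A. G. (2021). *Causal Discovery from Interventional Data.* Bachelor's thesis, University of Copenhagen.

Janson, S. (1997). *Gaussian Hilbert Spaces.* Cambridge University Press.

Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. *Advances in Neural Information Processing Systems*, 31.

Lu, J. (2026). Optimal linear functional estimation for proportionally high-dimensional linear models. *arXiv:2610.06875.*

Rao, C. R. (1971). Estimation of variance and covariance components—MINQUE theory. *Journal of Multivariate Analysis*, 1:257–275.

Robins, J., Li, L., Tchetgen, E., and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. In *Probability and Statistics: Essays in Honor of David A. Freedman.* Institute of Mathematical Statistics.

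Schur, F., Pfister, N., Ding, P., Mukherjee, S., and Peters, J. (2026). Many experiments, few repetitions, unpaired data, and sparse effects: Is causal inference possible? *arXiv:2601.15254.*
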